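\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{statement}{breakable,colback=black!4,colframe=black!4,boxrule=0pt,arc=4pt}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\gh}{\widehat{\mathbf{g}}}
\newcommand{\gRLB}{\gh_{\mathsf{RLB}}}
\newcommand{\gRLOO}{\gh_{\mathsf{RLOO}}}
\newcommand{\gRF}{\gh_{\mathsf{RF}}}
\newcommand{\luck}{\sigma_{\mathsf{luck}}}
\newcommand{\inter}{\sigma_{\mathsf{inter}}}

\title{Fix the Action Noise: A Short Proof of\\Variance Reduction for REINFORCE Look Back}
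\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that compares its experience with counterfactual alternatives can cancel luck from its policy gradient, even if the experience reveals only part of the environment's randomness.
\citet{kim2026} made this precise for their estimator \textbf{REINFORCE Look Back (RLB)}: it is unbiased, and its covariance is below that of independent sampling once luck is large compared with the interaction between actions and noise.
We give a short, self-contained proof of this result.
With the \textbf{action noise held fixed}, the estimator is a linear combination of returns whose weights sum to zero, and the unrevealed noise adds exactly the same variance under independent and counterfactual sampling.
It therefore drops out of the comparison, and the Cauchy--Schwarz inequality bounds what remains.
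The proof needs no further assumptions and improves the constant $m+4$ of the original bound to $m+1$, where $m$ is the group size.
No constant below $m-1+2/m$ is possible.
\end{abstract}

\section{Introduction}

A sailor who has lost a race replays it with other courses to see which would have been faster.
Her log tells her something about the day's wind, and she keeps that part the same in every replay.
The rest she must guess afresh each time.
These guesses blur the comparison, but she would have had to make them anyway had she imagined entirely new days.
To decide whether the log helps, she only needs to consider the part of the wind that it records.

REINFORCE Look Back (RLB)~\citep{kim2026} estimates a policy gradient from such replays.
It takes the leave-one-out estimator RLOO~\citep{kool2019} and replaces its independent trajectories by counterfactuals of an observed one.
The central guarantee for RLB, Proposition~9 of \citet{kim2026}, bounds from below how much covariance this saves.
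Its proof introduces an auxiliary estimator with fully shared noise and computes the covariances of that estimator and of RLOO (their Lemmas~6 and~7).
It then corrects for hidden noise through a kernel of posterior covariances (their Lemma~8).

In this paper, we follow the sailor and compare RLB with RLOO directly.
We fix the randomness of the policy and split the variance of each return into what the observed trajectory explains and what it does not.
The second part contributes equally to the two estimators, so it never has to be estimated.

This yields the following:
\begin{itemize}[leftmargin=*]
\item We prove all of Proposition~9 of \citet{kim2026}, including hidden noise, the equality case, the comparison with REINFORCE, and both thresholds. The auxiliary estimator, its covariance formula, and the kernel are not needed.
\item We obtain unbiasedness (their Proposition~8 and Corollary~1) from the first step of the same argument.
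\item We lower the constant in the bound from $m+4$ to $m+1$, which is within $2$ of the best possible.
\end{itemize}
As in the results we reprove, counterfactuals are exact throughout. We do not revisit the guarantees of \citet{kim2026} for learned models.

\section{Background}\label{sec:background}

This section recalls the setting and the estimators of \citet{kim2026}.

\paragraph{Setup.}
A Markov decision process (MDP) with finitely many actions and horizon $n$, run under a policy $\pi_\theta$, is written as a structural causal model (SCM)
\begin{equation}\label{eq:scm}
a_k=\pi_\theta(\bx_k,\be_k),\qquad \bx_{k+1}=f(\bx_k,a_k,\bu_k),\qquad k=0,\ldots,n-1.
\end{equation}
The initial state, the action noises $\be_k$, and the environmental noises $\bu_k$ are mutually independent, with distributions that do not depend on $\theta$.
We fix a step $i$ and condition throughout on the state $\hat\bx_i$ reached there.
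The rest of a trajectory is then determined by $\be=(\be_i,\ldots,\be_{n-1})$ and $\bu=(\bu_i,\ldots,\bu_{n-1})$.
Its return and the score of its first action are
\[
G=G(\be,\bu)\coloneqq\sum_{k=i}^{n-1}\gamma^{k-i}r(\bx_k,a_k),
\qquad
\bz\coloneqq\nabla_\theta\log\pi_\theta(a_i|\hat\bx_i).
\]
The score is a function of $\be$ alone and has mean zero. We write $S\coloneqq\E[\bz\bz^\top]$.
The quantity to be estimated is $\mathbf{g}_i(\hat\bx_i)\coloneqq\E[G\bz]$, since the expected total return $J(\theta)$ has gradient $\sum_i\gamma^i\,\E[\mathbf{g}_i(\hat\bx_i)]$~\citep{williams1992}.

\paragraph{Policy gradient methods.}
A \emph{group} has $m\geq2$ trajectories from $\hat\bx_i$.
Trajectory $j$ has noise $(\be^{(j)},\bu^{(j)})$, return $G_j$, and score $\bz_j$.
The noises $\be^{(1)},\ldots,\be^{(m)},\bu^{(1)}$ are independent and distributed as in \eqref{eq:scm}.
The first trajectory is the \emph{factual} $\hat\tau$, and the others are \emph{branches}.
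With $\bar\bz$ the average score, the leave-one-out estimator is
\begin{equation}\label{eq:loo}
\gh\coloneqq\frac1m\sum_{j=1}^m\Big(G_j-\frac1{m-1}\sum_{\ell\neq j}G_\ell\Big)\bz_j
=\frac1{m-1}\sum_{j=1}^mG_j\,(\bz_j-\bar\bz).
\end{equation}
We call it $\gRLOO$ when the $m$ trajectories are i.i.d.
On those same trajectories, REINFORCE with the exact value baseline is $\gRF\coloneqq\frac1m\sum_j(G_j-\E[G])\,\bz_j$.

\paragraph{Counterfactuals.}
For a transition $o=(\bx,a,\bx')$, let $p_k(\cdot|o)$ be the conditional distribution of $\bu_k$ given $f(\bx,a,\bu_k)=\bx'$.
Let $o_k=(\hat\bx_k,\hat a_k,\hat\bx_{k+1})$ be the factual transition at step $k$.
An exact counterfactual branch follows \eqref{eq:scm} with its noise at step $k$ drawn from $p_k(\cdot|o_k)$.
Thus, given $\be^{(1)},\ldots,\be^{(m)},\bu^{(1)}$,
\begin{equation}\label{eq:branch}
\bu^{(2)},\ldots,\bu^{(m)}\overset{\text{iid}}{\sim}\ \bigotimes_{k=i}^{n-1}p_k(\cdot|o_k).
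\end{equation}
The estimator \eqref{eq:loo} with these branches is $\gRLB$.
Noise is \emph{hidden} if $\hat\tau$ does not determine $\bu^{(1)}$, in which case the branches can receive different noise.

\section{Methods}

We state the results and describe the cancellation behind them.
Appendix~\ref{sec:proofs} contains the complete proofs.

\subsection{Fixing the action noise}

Fix a direction $\bv$, and put $s\coloneqq\bv^\top S\bv$ and $w_j\coloneqq\bv^\top(\bz_j-\bar\bz)/(m-1)$.
By \eqref{eq:loo}, and because the $\bv^\top\bz_j$ are i.i.d.\ with variance $s$,
\begin{equation}\label{eq:weights}
\bv^\top\gh=\sum_jw_jG_j,\qquad \sum_jw_j=0,\qquad \E\sum_jw_j^2=\frac{s}{m-1}.
\end{equation}
Once the action noises $\be^{(1)},\ldots,\be^{(m)}$ are fixed, the weights $w_j$ are constants.
Moreover, every return then has the same distribution under RLB as under RLOO, which settles the means:

\begin{statement}
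\begin{proposition}\label{prop:mean}
Given the action noises of the group, $\gRLB$ and $\gRLOO$ have the same mean.
Consequently $\E[\gRLB]=\mathbf{g}_i(\hat\bx_i)$, and the sum of these estimators over steps, weighted by $\gamma^i$, is unbiased for $\nabla_\theta J(\theta)$.
It remains unbiased if the counterfactuals come from any other SCM \eqref{eq:scm} for the same MDP.
\end{proposition}
\end{statement}
See Appendix~\ref{sec:proof-mean} for the proof.

\subsection{Variance reduction}

Following \citet{kim2026}, we measure luck and its interaction with the actions by
\[
V(\bu)\coloneqq\E_{\be}[G(\be,\bu)],\qquad
\luck^2\coloneqq\Var_{\bu}V(\bu),\qquad
\inter^2\coloneqq\sup_{\be}\Var_{\bu}\big(G(\be,\bu)-V(\bu)\big).
\]
Here and below, the subscript $\bu$ indicates that all action noise is fixed and only environmental noise is random.
We write $\succeq$ for the positive semidefinite order.

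\begin{statement}
\begin{proposition}\label{prop:variance}
Let $c\coloneqq(\luck-\inter)^2-(m+1)\,\inter^2$. For every $m\geq2$, with or without hidden noise:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\displaystyle\Cov(\gRLOO)-\Cov(\gRLB)\succeq\frac{c}{m-1}\,S$, and the two sides are equal if $\inter=0$.
\item $\displaystyle\Cov(\gRF)-\Cov(\gRLB)\succeq\Big(\frac{c}{m-1}-\frac{2\Var(G)-\luck^2}{m(m-1)}\Big)S$.
\item Let $t\coloneqq\luck-(1+\sqrt{m+1})\,\inter$. Then $\Cov(\gRLOO)\succeq\Cov(\gRLB)$ if $t\geq0$, and $\Cov(\gRF)\succeq\Cov(\gRLB)$ if $t\geq\sqrt{2\Var(G)/(m+1)}$.
\end{enumerate}
\end{proposition}
\end{statement}
See Appendix~\ref{sec:proof-variance} for the proof.
Proposition~9 of \citet{kim2026} is this statement with $m+4$ in place of $m+1$ in the definitions of $c$ and $t$.
That change can only decrease $c$ and $t$, so their result follows.

The proof of (i) rests on one identity.
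Let $Y_j$ be the posterior mean of the $j$-th return of RLB, given the factual and the action noises.
At fixed action noise, the variance that RLB saves in direction $\bv$ is exactly
\begin{equation}\label{eq:delta}
\Delta\coloneqq\sum_jw_j^2\Var_{\bu}(Y_j)-\Var_{\bu}\Big(\sum_jw_jY_j\Big).
\end{equation}
Only what the factual reveals appears here.
Revealed luck is common to all $Y_j$, so it stays in the first term and vanishes from the second, whose weights sum to zero.
Appendix~\ref{sec:tight} shows that the resulting constant $m+1$ cannot be lowered below $m-1+2/m$.

\section{Related Work}

\paragraph{Counterfactual reinforcement learning.}
RLB, the quantities $\luck$ and $\inter$, and the form of Proposition~\ref{prop:variance} are due to \citet{kim2026}, whose proof is the only earlier one we know.
We reuse three of their observations and prove each where it is needed.
The posterior of the noise factorizes over steps (their Lemma~5), it is unaffected by the action noise, and the factual return determines luck up to the interaction (both in the proof of their Lemma~8).
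They also condition on action noise in their Lemma~9, to bound the covariance of independent sampling from below.
Our contribution is to condition in this way for both estimators at once, which exposes the cancellation in \eqref{eq:delta}.
That posterior resampling of noise preserves marginal distributions was used earlier by \citet{buesing2019} and \citet{oberst2019}.

\paragraph{Policy gradients with shared randomness.}
Common random numbers are a classical tool of simulation~\citep{glasserman1992} and appear in the vine estimator of \citet{schulman2015}.
For groups that share all their noise, \citet{sakib2026} proves unbiasedness and computes the exact change in the trace of the covariance under one-sided grader noise.
That formula, like \eqref{eq:delta}, compares a sum of squares with the square of a sum.
It concerns one noise model, and does not treat noise inferred from a trajectory.

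\paragraph{Policy gradient baselines.}
RLOO is a sample covariance, and hence a U-statistic in the sense of \citet{hoeffding1948}.
\citet{zhou2026} and \citet{han2026} use these views to compare it with the exact value baseline.
Our passage from (i) to (ii) is this classical computation.
Both it and the derivation of the thresholds in (iii) follow \citet{kim2026}, and we claim no novelty for them.

\section{Conclusion}

We showed that the variance guarantee of RLB follows from the law of total variance and the Cauchy--Schwarz inequality once the action noise is fixed.
The argument also explains why hidden noise costs so little: the variance it adds is paid by RLOO too, and it conceals at most $\inter^2$ of the variance of luck.
Like the original result, ours concerns the score of a single action at a shared state.
Scores of whole trajectories depend on the environmental noise and would need a further idea.

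\appendix

\section{Theoretical results}\label{sec:proofs}

\subsection{Assumptions}

We work under the regularity conditions of \citet{kim2026}.
The conditional distributions $p_k(\cdot|o)$ exist, and differentiation may be exchanged with expectation in the formula for $\nabla_\theta J(\theta)$.
The return is integrable in Proposition~\ref{prop:mean} and square integrable in Proposition~\ref{prop:variance}.
The score is bounded, since it takes finitely many values at $\hat\bx_i$.
Proposition~\ref{prop:variance} is vacuous if $\inter=\infty$, so we take $\inter$ finite there.
Statements at fixed action noise hold for almost every value of that noise.
In the proofs, $\bu$ stands for the factual noise $\bu^{(1)}$.

\subsection{Proof of Proposition~\ref{prop:mean}}\label{sec:proof-mean}

The sequential structure of the MDP enters only through the next lemma.

\begin{statement}
\begin{lemma}\label{lem:iid}
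Fix the action noises. Under RLB, the noises $\bu^{(1)},\ldots,\bu^{(m)}$ are i.i.d.\ given $\hat\tau$.
\end{lemma}
\end{statement}

\begin{proof}
By \eqref{eq:branch}, it suffices to show that $\bu$ has distribution $\bigotimes_kp_k(\cdot|o_k)$ given $\hat\tau$.
Let $\bu_{-k}$ denote the coordinates of $\bu$ other than $\bu_k$.
They determine $(\hat\bx_k,\hat a_k)$, and together with $\hat\bx_{k+1}$ they determine all of $\hat\tau$.
Conditioning on $(\bu_{-k},\hat\tau)$ is therefore the same as conditioning on $\bu_{-k}$ and on the value $\hat\bx_{k+1}$ of $f(\hat\bx_k,\hat a_k,\bu_k)$.
Since $\bu_k$ is independent of $\bu_{-k}$, its resulting distribution is $p_k(\cdot|o_k)$, which depends on $\hat\tau$ only.
Hence, given $\hat\tau$, each $\bu_k$ has this distribution and is independent of $\bu_{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Fix the action noises, and with them the scores.
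Every $\bu^{(j)}$ is distributed as $\bu$, by definition under RLOO and by Lemma~\ref{lem:iid} under RLB.
As \eqref{eq:loo} is linear in the returns, the two estimators have the same conditional mean.
Under RLOO, $\E[G_\ell\bz_j]=0$ for $\ell\neq j$ by independence, so the common unconditional mean is $\E[G\bz]=\mathbf{g}_i(\hat\bx_i)$.
Averaging over $\hat\bx_i$ and summing with weights $\gamma^i$ gives $\nabla_\theta J(\theta)$.

Finally, the branches are drawn from $\hat\tau$ and fresh randomness, and the distribution of $\hat\tau$ depends on the MDP only.
We may thus regard $\hat\tau$ as generated by whichever SCM supplies the counterfactuals, which gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}\label{sec:proof-variance}

It is enough to compare variances in an arbitrary direction $\bv$, with $w_j$ and $s$ as in \eqref{eq:weights}.

\begin{proof}[Proof of (i)]
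Fix the action noises, and let
\[
Y_j\coloneqq\E_{\bu}\big[G(\be^{(j)},\bu)\,\big|\,\hat\tau\big],\qquad
h_j\coloneqq\E_{\bu}\Var_{\bu}\big(G(\be^{(j)},\bu)\,\big|\,\hat\tau\big).
\]
Under RLOO, the returns are independent, with variances $\Var_{\bu}(Y_j)+h_j$.
Under RLB, Lemma~\ref{lem:iid} shows that they are independent given $\hat\tau$, with conditional means $Y_j$ and expected conditional variances $h_j$.
Therefore
\begin{align*}
\Var_{\bu}(\bv^\top\gRLOO)&=\sum_jw_j^2\Var_{\bu}(Y_j)+\sum_jw_j^2h_j,\\
\Var_{\bu}(\bv^\top\gRLB)&=\Var_{\bu}\Big(\sum_jw_jY_j\Big)+\sum_jw_j^2h_j.
\end{align*}
The difference is $\Delta$ of \eqref{eq:delta}.
The means at fixed action noise agree by Proposition~\ref{prop:mean}, so the law of total variance gives
\begin{equation}\label{eq:gap}
\Var(\bv^\top\gRLOO)-\Var(\bv^\top\gRLB)=\E[\Delta].
\end{equation}

To bound $\Delta$, keep the action noises fixed and write $Y_j=L+D_j$, where
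\[
L\coloneqq\E_{\bu}[V(\bu)\,|\,\hat\tau],\qquad
D_j\coloneqq\E_{\bu}\big[G(\be^{(j)},\bu)-V(\bu)\,\big|\,\hat\tau\big].
\]
Taking a conditional mean does not increase variance, so $\Var_{\bu}(L)\leq\luck^2$ and $\Var_{\bu}(D_j)\leq\inter^2$.
Since $\hat\tau$ determines the factual return $G_1$, we also have
\[
\luck^2-\Var_{\bu}(L)=\E_{\bu}\Var_{\bu}\big(V(\bu)\,\big|\,\hat\tau\big)=\E_{\bu}\Var_{\bu}\big(G_1-V(\bu)\,\big|\,\hat\tau\big)\leq\inter^2.
\]
The weights sum to zero, so $\sum_jw_jY_j=\sum_jw_jD_j$.
By the Cauchy--Schwarz inequality, this sum has variance at most $m\sum_jw_j^2\Var_{\bu}(D_j)$.
Hence
\begin{align*}
\Delta&\geq\sum_jw_j^2\Big(\Var_{\bu}(L)+2\Cov_{\bu}(L,D_j)-(m-1)\Var_{\bu}(D_j)\Big)\\
&\geq\sum_jw_j^2\Big((\luck^2-\inter^2)-2\luck\inter-(m-1)\,\inter^2\Big)=c\sum_jw_j^2.
\end{align*}
By \eqref{eq:weights}, $\E[\Delta]\geq cs/(m-1)$, which with \eqref{eq:gap} is the bound.
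If $\inter=0$, then $\Var_{\bu}(D_j)=0$ and $\Var_{\bu}(L)=\luck^2$, so both inequalities are equalities.
\end{proof}

\begin{proof}[Proof of (ii)]
Take i.i.d.\ trajectories, and let $C_j\coloneqq G_j-\E[G]$ and $\zeta_j\coloneqq\bv^\top\bz_j$.
Subtracting $\E[G]$ from all returns leaves \eqref{eq:loo} unchanged, so
\[
\bv^\top\gRLOO=\underbrace{\frac1m\sum_jC_j\zeta_j}_{\bv^\top\gRF}-\frac1{m(m-1)}\sum_{j<\ell}(C_j\zeta_\ell+C_\ell\zeta_j).
\]
The term of a pair $j<\ell$ averages to zero over either of its two trajectories.
Every other term of the two sums omits one of these trajectories and is thus uncorrelated with it.
Each of the $m(m-1)/2$ pair terms has variance $2\Var(G)\,s+2\,\E[C_1\zeta_1]^2$, whence
\[
\Var(\bv^\top\gRLOO)-\Var(\bv^\top\gRF)=\frac{\Var(G)\,s+\E[C_1\zeta_1]^2}{m(m-1)}.
\]
As $\zeta_1$ has mean zero and is independent of $\bu$,
\[
\E[C_1\zeta_1]^2=\E\big[(G_1-V(\bu))\,\zeta_1\big]^2\leq\E\big[(G_1-V(\bu))^2\big]\,s=(\Var(G)-\luck^2)\,s.
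\]
The variance of RLOO thus exceeds that of REINFORCE by at most $\frac{2\Var(G)-\luck^2}{m(m-1)}\,s$, and (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of (iii)]
If $t\geq0$, then $c=(t+\sqrt{m+1}\,\inter)^2-(m+1)\,\inter^2\geq t^2$, so the coefficient in (i) is nonnegative.
Also $\luck\geq t$, so $mc+\luck^2\geq(m+1)\,t^2$.
The coefficient in (ii) is therefore nonnegative once $(m+1)\,t^2\geq2\Var(G)$.
\end{proof}

\subsection{Tightness of the constant in Proposition~\ref{prop:variance}}\label{sec:tight}

We evaluate \eqref{eq:gap} on an example from Appendix~A.13 of \citet{kim2026}.
Let the action $a$ and the noise $u$ be independent uniform signs, and let the next state and the return be $G=au$.
For the policy $\pi_\theta(a)\propto e^{\theta a}$ at $\theta=0$, the score is $a$, so $S=1$, $\luck=0$, and $\inter=1$.
The factual reveals $u$, so $Y_j=a^{(j)}u$, where $a^{(j)}$ is the action of trajectory $j$.
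With $\bv=1$, the sum
\[
\sum_jw_ja^{(j)}=1-\frac{2}{m(m-1)}\sum_{j<\ell}a^{(j)}a^{(\ell)}
\]
has second moment $1+\frac{2}{m(m-1)}$.
By \eqref{eq:weights}, \eqref{eq:delta}, and \eqref{eq:gap},
\[
\Var(\gRLOO)-\Var(\gRLB)=\frac1{m-1}-1-\frac{2}{m(m-1)}=\frac{1-(m-1+2/m)}{m-1}.
\]
Part (i) therefore fails if $m+1$ is replaced by any number below $m-1+2/m$.

\end{document}
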